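\documentclass[a4paper,10pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,bm}
\usepackage{indentfirst}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newenvironment{proof}[1][Proof]{\textbf{#1.} }
{\ \rule{0.75em}{0.75em}\smallskip}

\begin{document}

\begin{center}
\Large\bf A Short Proof of Bounded-Parameter Sobolev Approximation by\\
Domain-Decomposed Neural Networks in Unbounded Domains
\end{center}
\begin{center}
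Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\begin{quote}
{\bf Abstract.}
A neural solver on an unbounded domain needs a trial space that approximates the solution and its derivatives in both the near field and the far field. Wang, Dang, Wang, and Guo proved such an approximation theorem for tensor-product networks with bounded parameters. Their proof uses band limitation, two integral representations, a decay estimate, and a discretization of Bochner integrals. We replace these five steps by one short lemma: a function orthogonal to all features vanishes, as one sees by varying the biases and then integrating over the scales. The theorem follows in a stronger form, for every interface radius, every target in $H^s(\R^d)$, and every nonzero activation in $H^s(\R)$. We also give an independent constructive proof, which uses neither the Fourier transform nor duality and yields an explicit representing measure.

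\smallskip
{\bf Keywords.} Randomized neural networks; unbounded domains; broken Sobolev norm; universal approximation
\end{quote}

\section{Introduction}

Randomized neural networks solve linear partial differential equations by freezing the hidden parameters and computing the output coefficients by least squares. For unbounded domains, Wang, Dang, Wang, and Guo \cite{WDWG} use one subnetwork inside a ball and another outside it. Their main theoretical result \cite[Theorem~5.12]{WDWG} states that two such subnetworks, with bounded weights, biases, and coefficients, approximate a decaying target to any accuracy in a broken $H^s$ norm.

The difficulty lies in the generality of the activation $\rho$. Its integral may be zero, so its dilates need not form an approximate identity. Its Fourier transform may vanish on intervals, so its translates need not span a dense subspace.

Most earlier proofs of results of this kind fall into two groups. The first group builds an approximant. One may pass through polynomials \cite{LLPS}, through kernels of nonzero mean \cite{PS91,BL}, or through an integral representation of Fourier modes \cite{IM,SX}. The proof in \cite{WDWG}, which is the only proof of their theorem known to us, takes the last route and needs five auxiliary results. The second group studies the closed span of the features, following Wiener \cite{Wiener} and Cybenko \cite{Cybenko}. Gosselin \cite{Gosselin} described the closed span in $L^2(\R^d)$ of a function under translations and a closed group of linear maps; see \cite{PS94} for networks with a separate scale in each coordinate. Probst and Schneider \cite{ProbstSchneider} showed that every nonzero activation in $L^2(\R)$ is universal in $L^2(\R)$, using the classification of translation-invariant subspaces and the Lebesgue density theorem. More recently, Choi and Han \cite{ChoiHan} proved density in Bessel potential spaces for products of ridge functions, a larger class of features than the one considered here. They argue by duality for activations in $C_c^\infty(\R)$ and then pass to a limit.

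Our argument belongs to the second group, and the case $s=0$ of our density lemma is known from this literature. We need no classification of invariant subspaces, no density points, and no smoothing or truncation of the target or the activation. The two ideas that remain are classical. The treatment of translations is the usual proof of Wiener's $L^2$ theorem, and the integration over scales is the computation behind the wavelet reproducing formula of Calder\'on \cite{Calderon} and Grossmann and Morlet \cite{GM}.

This paper contributes the following.
\begin{itemize}
\item We prove \cite[Theorem~5.12]{WDWG} from one short lemma. The tools are orthogonal complements, Parseval's identity, injectivity of the Fourier transform on $L^1$, and Tonelli's theorem.

\item The same proof removes the decay and extra smoothness assumptions. It allows any interface radius, and its approximant has no jump across the interface.

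\item For readers who want a formula for the network, we add a second proof based on a change of variables in a one-dimensional integral. Each proof is complete without the other.
\end{itemize}

Section~\ref{sec:framework} fixes the trial spaces and the norm. Section~\ref{sec:analysis} contains the short proof, and Section~\ref{sec:explicit} the constructive one. Section~\ref{sec:summary} gives a summary.

\section{Domain-Decomposed Neural Framework}
\label{sec:framework}

We work in the setting of \cite{WDWG}. Integers $d\ge1$ and $s\ge0$ are fixed. Targets, activations, and coefficients are real.

\subsection{Neural Trial Spaces}

Given an activation $\rho$, a \emph{feature} is a function
\[
\phi_\theta(\bx)=\prod_{j=1}^d\rho(w_jx_j+b_j),
\qquad
\theta=(\bw,\bb)\in(\R\setminus\{0\})^d\times\R^d .
\]
The two subnetworks are finite sums $u_{N_l}=\sum_{k=1}^{N_l}c_k^{(l)}\phi_{\theta_k^{(l)}}$, $l=1,2$, subject to
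\begin{equation}\label{eq:bounds}
R_{\min}\le|w_{j,k}^{(l)}|\le R_{\max},
\qquad
|b_{j,k}^{(l)}|\le B_l,
\qquad
\sum_{k=1}^{N_l}|c_k^{(l)}|\le C_{N_l}.
\end{equation}

\subsection{Near--Far Decomposition and Broken Norm}

For $M>0$, put $\Omega_1=\{\|\bx\|_2<M\}$ and $\Omega_2=\{\|\bx\|_2>M\}$, and let $\chi_l$ be the indicator function of $\Omega_l$. With $\|v\|_{H^s(D)}^2=\sum_{|\balpha|\le s}\|\partial^{\balpha}v\|_{L^2(D)}^2$, the broken norm is given by
\[
\|v\|_{H^s_{\rm br}}^2=\|v\|_{H^s(\Omega_1)}^2+\|v\|_{H^s(\Omega_2)}^2 .
\]
The interface has measure zero, so
\begin{equation}\label{eq:broken}
\|v\|_{H^s_{\rm br}}=\|v\|_{H^s(\R^d)}
\qquad\text{for all }v\in H^s(\R^d)\text{ and all }M>0 .
\end{equation}

\section{Approximation Analysis}
\label{sec:analysis}

We first recall the hypotheses of \cite[Theorem~5.12]{WDWG}. Here $\widehat g(\bxi)=\int g(\bx)e^{-i\bxi^\top\bx}\dd\bx$, extended to $L^2$ in the usual way. Fourier transforms are always represented by Borel functions.

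\begin{assumption}[Target]\label{as:target}
For some $\varepsilon_C,\epsilon_f,C_f>0$, one has $u^*\in H^{s+\varepsilon_C}(\R^d)\cap L^1(\R^d)$ and $|u^*(\bx)|\le C_f(1+\|\bx\|_2)^{-d-\epsilon_f}$.
\end{assumption}

\begin{assumption}[Activation]\label{as:act}
One has $\rho\in C^{s+1}(\R)$ and $\widehat{\rho'}(1)\ne0$. For some $k_\rho>1/2$ and $C_\rho>0$, each $\rho^{(j)}$ with $0\le j\le s+1$ is integrable and obeys $|\rho^{(j)}(t)|\le C_\rho(1+|t|)^{-k_\rho}$.
\end{assumption}

Since $k_\rho>1/2$, these derivatives are square integrable, and $\widehat{\rho'}(1)\neq0$ excludes $\rho=0$. The two assumptions therefore imply
\begin{equation}\label{eq:hyp}
u^*\in H^s(\R^d),\qquad 0\ne\rho\in H^s(\R),
\end{equation}
which is all that the short proof uses.

\subsection{Approximation Error}

\begin{lemma}[Density of the features]\label{lem:dense}
If $0\ne\rho\in H^s(\R)$, then the features span a dense subspace of $H^s(\R^d)$.
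\end{lemma}

\begin{proof}
A feature lies in $H^s(\R^d)$, because each of its derivatives of order at most $s$ is a product of $L^2(\R)$ functions of separate variables. It suffices to show that a function $g\in H^s(\R^d)$ that is $H^s$-orthogonal to all features is zero.

Fix $\ba\in(\R\setminus\{0\})^d$. For $\by\in\R^d$, the feature $\prod_j\rho((x_j+y_j)/a_j)$ has Fourier transform $e^{i\by^\top\bxi}\prod_j|a_j|\,\widehat\rho(a_j\xi_j)$. With $p(\bxi)=\sum_{|\balpha|\le s}\bxi^{2\balpha}\ge1$, Parseval's identity turns the orthogonality into
\[
\int_{\R^d}\Bigl[p(\bxi)\,\overline{\widehat g(\bxi)}\prod_{j=1}^d\widehat\rho(a_j\xi_j)\Bigr]e^{i\by^\top\bxi}\dd\bxi=0
\qquad\text{for all }\by\in\R^d .
\]
The bracket is integrable by the Cauchy--Schwarz inequality, since $g$ and the feature lie in $H^s(\R^d)$. Its Fourier transform vanishes, so it is zero for almost every $\bxi$. Divide it by $p$, take the squared modulus, and integrate over $\bxi$ and $\ba$. Tonelli's theorem and the substitutions $t_j=a_j\xi_j$ give
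\begin{equation}\label{eq:key}
0=\int_{\R^d}|\widehat g(\bxi)|^2\prod_{j=1}^d\Bigl(\int_\R|\widehat\rho(a_j\xi_j)|^2\dd a_j\Bigr)\dd\bxi
=\|\widehat\rho\|_{L^2(\R)}^{2d}\int_{\R^d}\frac{|\widehat g(\bxi)|^2}{|\xi_1\cdots\xi_d|}\dd\bxi .
\end{equation}
As $\rho\ne0$, it follows that $g=0$.
\end{proof}

\begin{theorem}[Bounded-parameter approximation for every radius]\label{thm:main}
Suppose that Assumptions~\ref{as:target} and~\ref{as:act} hold, or merely that \eqref{eq:hyp} holds. For every $\varepsilon_A>0$ there are constants $0<R_{\min}<R_{\max}$, bias bounds $B_1,B_2>0$, budgets $C_{N_1},C_{N_2}$, and networks $u_{N_1},u_{N_2}$ satisfying \eqref{eq:bounds}, such that for every $M>0$
\begin{equation}\label{eq:main}
\|u^*-\chi_1u_{N_1}-\chi_2u_{N_2}\|_{H^s_{\rm br}}\le\varepsilon_A .
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:dense} gives a finite sum $v=\sum_{k=1}^Nc_k\phi_{\theta_k}$, $N\ge1$, with $\|u^*-v\|_{H^s(\R^d)}\le\varepsilon_A$. Take $u_{N_1}=u_{N_2}=v$. Then \eqref{eq:main} follows from \eqref{eq:broken}. There are finitely many parameters and no weight is zero, so \eqref{eq:bounds} holds with $R_{\min}=\min|w_{j,k}|$, $R_{\max}=1+\max|w_{j,k}|$, $B_l=1+\max|b_{j,k}|$, and $C_{N_l}=\sum_k|c_k|$.
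\end{proof}

This proves \cite[Theorem~5.12]{WDWG}, which asserts \eqref{eq:bounds} and \eqref{eq:main} under Assumptions~\ref{as:target} and~\ref{as:act} for one sufficiently large $M$. The order of the quantifiers is the same: there too, all constants in \eqref{eq:bounds} are chosen after $u^*$ and $\varepsilon_A$.

\subsection{Consequences}

\begin{remark}[Interface]
The radius can be fixed before the tolerance. Since the two subnetworks coincide, the approximant belongs to $H^s(\R^d)$. For $s=2$, its jump and the jump of its normal derivative across the interface are therefore zero.
\end{remark}

\begin{remark}[Non-decaying activations]
Theorem~\ref{thm:main} also holds for $\rho=\tanh$, which appears in the experiments of \cite{WDWG} but is excluded by Assumption~\ref{as:act}. Apply the theorem to the nonzero Schwartz function $\sigma(t)=\tanh(t+1)-\tanh t$, expand each $\sigma$-feature as a signed sum of $2^d$ $\tanh$-features, and replace $B_l$ and $C_{N_l}$ by $B_l+1$ and $2^dC_{N_l}$. This differencing device is standard; see \cite[Corollary~1]{SX}.
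\end{remark}

\begin{remark}[Random parameters]
The random-parameter result \cite[Theorem~5.14]{WDWG} takes a finite approximant as its input, so its short argument applies to ours unchanged. Assume, as is done there, that $\theta\mapsto\phi_\theta$ is $L_l$-Lipschitz from the sampling set into $H^s(\Omega_l)$. Suppose that one draw falls within $\delta_r$ of any given $\theta_k^{(l)}$ with probability at least $p_l>0$. After $M_l\ge p_l^{-1}\ln(2N_l/\delta_p)$ independent draws, the probability that some $\theta_k^{(l)}$ has no such neighbor is at most $N_le^{-M_lp_l}\le\delta_p/2$. Otherwise, moving each parameter to its neighbor changes $u_{N_l}$ by at most $L_l\delta_r\sum_k|c_k^{(l)}|$ in $H^s(\Omega_l)$.
\end{remark}

\section{Explicit Bounded-Parameter Representation}
\label{sec:explicit}

In \cite{WDWG} the budgets arise as total variations of representing measures, whereas Lemma~\ref{lem:dense} gives no formula for the network. We now prove \cite[Theorem~5.12]{WDWG} a second time, with an explicit measure. Nothing from the first proof is used.

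The idea is that averaging the dilates of $\rho$ about an extremum produces $|t|$, and $|t|/2$ inverts the second derivative. The model is the classical identity $\int_\R(1-\cos wt)\,w^{-2}\dd w=\pi|t|$. The limit below is computed as for a Frullani integral, and the final passage to Riemann sums is the usual one, also used in \cite{WDWG}.

In this section we require only that $\rho\in C^{s+1}(\R)$ be nonzero and tend to zero at $\pm\infty$. This follows from Assumption~\ref{as:act}. Let $t_0$ be a point where $|\rho|$ is largest, and define
\[
q(t)=2\rho(t_0)-\rho(t_0+t)-\rho(t_0-t),
\qquad
K_n(t)=\int_{1/n}^n\frac{q(wt)}{w^2}\dd w,
\qquad
\kappa_n=K_n(1).
\]

\begin{lemma}[Averaging over dilations]\label{lem:abs}
For large $n$ one has $\kappa_n\ne0$, and $K_n(t)/\kappa_n\to|t|$ pointwise and boundedly on bounded sets.
\end{lemma}

\begin{proof}
The function $q$ has constant sign and tends to $2\rho(t_0)\ne0$ at infinity. Hence $|\kappa_n|$ is nondecreasing and eventually positive. Since $q$ is bounded and $q(0)=q'(0)=0$, the function $r(t)=q(t)/t$ is bounded on $(0,\infty)$ and tends to zero at both ends. For $t>0$, changes of variables give
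\[
K_n(t)-\kappa_nt
=t\Bigl(\int_{t/n}^{nt}-\int_{1/n}^{n}\Bigr)\frac{r(\tau)}{\tau}\dd\tau
=t\int_1^t\frac{r(n\tau)-r(\tau/n)}{\tau}\dd\tau .
\]
This tends to zero, and its modulus is at most $2\|r\|_\infty\,t|\ln t|$. Finally, $K_n$ is even and $K_n(0)=0$.
\end{proof}

\begin{theorem}[Explicit parameter bounds]\label{thm:explicit}
Let $u^*\in H^s(\R^d)$ and $\varepsilon_A>0$. Choose $f\in C_c^\infty(\R^d)$ with $\|u^*-f\|_{H^s(\R^d)}\le\varepsilon_A/2$, choose any $M$ with $\operatorname{supp}f\subset\Omega_1$, and put $h=\partial_1^2\cdots\partial_d^2f$. For all large $n$, there is a network $u_{N_1}$ such that \eqref{eq:bounds} and \eqref{eq:main} hold with $u_{N_2}=0$, with arbitrary $B_2,C_{N_2}>0$, and with
\[
R_{\min}=\frac1n,\qquad R_{\max}=n,\qquad B_1=|t_0|+nM,\qquad
C_{N_1}=\Bigl(\frac{n}{|\kappa_n|}\Bigr)^d\|h\|_{L^1(\R^d)} .
\]
\end{theorem}

\begin{proof}
As $f$ vanishes on $\Omega_2$, it suffices to approximate $f$ within $\varepsilon_A/2$ in $H^s(\Omega_1)$. Two integrations by parts in each variable give the first formula below, and the second defines $f_n$:
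\[
f(\bx)=\int_{\R^d}h(\bx-\by)\prod_{j=1}^d\frac{|y_j|}{2}\dd\by,
\qquad
f_n(\bx)=\int_{\R^d}h(\bx-\by)\prod_{j=1}^d\frac{K_n(y_j)}{2\kappa_n}\dd\by .
\]
Derivatives in $\bx$ fall on $h$, and for $\bx\in\Omega_1$ only $\|\by\|_2\le2M$ contributes. By Lemma~\ref{lem:abs} and bounded convergence, $f_n\to f$ uniformly on $\Omega_1$ together with all derivatives, hence in $H^s(\Omega_1)$.

Up to an additive constant, $K_n(t)$ equals $-\int_{1/n\le|w|\le n}\rho(t_0+wt)\,w^{-2}\dd w$. The constant does not affect $f_n$, because $h$ has integral zero in each variable separately. Replacing $\by$ by $\bx-\by$, we obtain
\[
f_n(\bx)=\int_{Q}\prod_{j=1}^d\rho\bigl(w_jx_j+t_0-w_jy_j\bigr)\dd\nu(\bw,\by),
\qquad
\mathrm d\nu=\frac{h(\by)\dd\bw\dd\by}{(-2\kappa_n)^d\,w_1^2\cdots w_d^2},
\]
where $Q=\{(\bw,\by):1/n\le|w_j|\le n\text{ for all }j,\ \|\by\|_2\le M\}$. The integrand is a feature whose weights and biases obey the stated bounds. Moreover $\|\nu\|_{\rm TV}\le C_{N_1}$, since $\int_{1/n\le|w|\le n}w^{-2}\dd w\le2n$.

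The integrand and its $\bx$-derivatives of order at most $s$ are uniformly continuous on the compact set $\overline{\Omega_1}\times Q$. Partition $Q$ into finitely many Borel cells $Q_k$, evaluate the integrand at one point of each cell, and use the coefficients $c_k=\nu(Q_k)$. The resulting networks satisfy $\sum_k|c_k|\le\|\nu\|_{\rm TV}$ and tend to $f_n$ in $H^s(\Omega_1)$ as the largest cell diameter tends to zero. Taking $n$ large and then the partition fine enough gives $u_{N_1}$.
\end{proof}

\section{Summary}
\label{sec:summary}

The bounded-parameter approximation theorem of \cite{WDWG} follows from the density of the features in $H^s(\R^d)$, and that density follows from the single identity \eqref{eq:key}. This proof needs no error estimates and no separate treatment of the near and far fields. It applies to every interface radius under the hypothesis \eqref{eq:hyp} alone. When a representing measure is wanted, Theorem~\ref{thm:explicit} supplies one by real-variable calculus.

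Like the original theorem, these results give no rate in terms of the number of neurons. They also leave unchanged the stability and quadrature assumptions in the least-squares error analysis of \cite{WDWG}.

\begin{thebibliography}{99}

\bibitem{BL}
H.-Q. Bui and R. S. Laugesen.
Sobolev spaces and approximation by affine spanning systems.
{\em Mathematische Annalen}, 341:347--389, 2008.

\bibitem{Calderon}
A. P. Calder\'on.
Intermediate spaces and interpolation, the complex method.
{\em Studia Mathematica}, 24:113--190, 1964.

\bibitem{ChoiHan}
H.-S. Choi and B.-S. Han.
A multiplicative neural network architecture: locality and regularity of approximation.
arXiv:2602.06374, 2026.

\bibitem{Cybenko}
G. Cybenko.
Approximation by superpositions of a sigmoidal function.
{\em Mathematics of Control, Signals, and Systems}, 2:303--314, 1989.

\bibitem{Gosselin}
R. P. Gosselin.
Closure theorems for affine transformation groups.
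{\em Pacific Journal of Mathematics}, 54(2), 1974.

\bibitem{GM}
A. Grossmann and J. Morlet.
Decomposition of Hardy functions into square integrable wavelets of constant shape.
{\em SIAM Journal on Mathematical Analysis}, 15:723--736, 1984.

\bibitem{IM}
B. Irie and S. Miyake.
Capabilities of three-layered perceptrons.
In {\em IEEE International Conference on Neural Networks}, volume 1, pages 641--648, 1988.

\bibitem{LLPS}
M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
{\em Neural Networks}, 6:861--867, 1993.

\bibitem{PS91}
J. Park and I. W. Sandberg.
Universal approximation using radial-basis-function networks.
{\em Neural Computation}, 3:246--257, 1991.

\bibitem{PS94}
J. Park and I. W. Sandberg.
Nonlinear approximations using elliptic basis function networks.
{\em Circuits, Systems and Signal Processing}, 13:99--113, 1994.

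\bibitem{ProbstSchneider}
S. Probst and C. Schneider.
Improved universal approximation with neural networks studied via affine-invariant subspaces of $L_2(\R^n)$.
arXiv:2504.02445, 2025.

\bibitem{SX}
J. W. Siegel and J. Xu.
Approximation rates for neural networks with general activation functions.
{\em Neural Networks}, 128:313--321, 2020. arXiv:1904.02311.

\bibitem{WDWG}
H. Wang, H. Dang, F. Wang, and S. Guo.
Domain-decomposed randomized neural networks for partial differential equations in unbounded domains.
arXiv:2606.31342, 2026.

\bibitem{Wiener}
N. Wiener.
Tauberian theorems.
{\em Annals of Mathematics}, 33:1--100, 1932.

\end{thebibliography}

\end{document}
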